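# Sharp Minimax Regret for Linear Stochastic Bandits with Heavy-Tailed Payoffs

Claude

*Autonomous unpublished manuscript*

## Abstract

Shao, Yu, King and Lyu (2018) found the regret of linear bandits with finite $(1+\epsilon)$-th moments up to polylogarithmic factors in the horizon $T$. We remove this slack in the model where decision sets may depend on the history. For noise of variance at most $c$, in any fixed dimension $d\ge2$, the minimax regret is
$$(1+o(1))\,(d-1)\sqrt{cT\log T}.$$
The lower bound uses Gaussian noise, so heavy tails of finite variance do not affect even the leading constant. As far as we know, this constant is new for Gaussian noise too.

For a raw $(1+\epsilon)$-th moment at most $b$, with any $\epsilon\in(0,1]$, we determine the minimax regret up to a universal constant, at every horizon, both in expectation and with high probability. For large $T$ the minimax expected regret has order
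$$\sqrt{1+\epsilon d}\;(d\log T)^{\frac{\epsilon}{1+\epsilon}}(bT)^{\frac1{1+\epsilon}}.$$

## 1 Introduction

In a linear stochastic bandit, a learner repeatedly picks a vector from a decision set and receives a noisy value of an unknown linear function at that vector. The classical analysis needs sub-Gaussian noise (Abbasi-Yadkori et al., 2011). Financial returns and network delays often have much heavier tails. This motivates the problem called LinBET, in which only a moment of order $1+\epsilon$ is bounded.

Shao et al. (2018) proved a lower bound of order $T^{\frac1{1+\epsilon}}$ for LinBET. Their algorithms MENU and TOFU exceed it by a factor $(\log T)^{\frac12+\frac{\epsilon}{1+\epsilon}}$. In particular, finite variance gives the same power of $T$ as Gaussian noise. Such bounds cannot tell whether heavy tails cost a logarithm, a constant, or nothing. We therefore ask:

*What is the regret of LinBET when no logarithm is ignored, and is finite variance exactly as good as Gaussian noise?*

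There are three obstacles. First, a sharp lower bound needs an instance that stays maximally hard however the learner explores. Second, the length of the unknown parameter does not affect the best arm, so a sharp algorithm must avoid paying for this unknown coordinate. Third, for $\epsilon<1$, both bounds must avoid the union bounds and tail cutoffs that introduce extra logarithms.

**Our Results.** We prove two pairs of matching bounds.

- For $\epsilon=1$, every algorithm has expected regret at least $(d-1)\sqrt{cT\log T}-o(\sqrt T)$ on some instance (Theorem 1). An algorithm called SOBA achieves $(d-1)\sqrt{cT\log T}+O(\sqrt{T\log\log T})$ under a variance bound alone (Theorem 3).
- For every $\epsilon\in(0,1]$ under the raw moment condition, a lower bound (Theorem 2) and an algorithm called MISO (Theorem 4) match up to a universal constant. They do so simultaneously in $T$, $d$, $\epsilon$, $b$, the norm bounds and the failure probability.

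The upper bounds allow arbitrary decision sets. The lower bounds use history-dependent sets, so they make no claim about a fixed set. The algorithms are not computationally efficient.

## 2 Preliminaries and Related Work

### 2.1 Notations

Put $p=1+\epsilon$ and $q=(1+\epsilon)/\epsilon$. Then $q\ge2$ and $(q-1)p=q$. We write $\|x\|$ for the Euclidean norm and $\mathbb B(r)$ for the closed ball of radius $r$ about $0$ in $\mathbb R^d$. For positive semidefinite $A$, put $\|x\|_A=\sqrt{x^\top Ax}$. For a real random variable, put $\|Z\|_{L^q}=(\mathbb E|Z|^q)^{1/q}$. Throughout, $d\ge 2$.

### 2.2 Learning Setting

An instance has a parameter $\theta_*\in\mathbb B(S)$. In round $t$, the environment chooses a nonempty compact set $D_t\subseteq\mathbb B(D)$ and, for each $x\in D_t$, a payoff law with mean $\langle x,\theta_*\rangle$. These choices may depend on $\theta_*$, on the past and on private randomness.

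The algorithm $\mathcal A$ sees $D_t$, picks $x_t\in D_t$ and receives a draw $y_t$ from the law of $x_t$. Its regret is
$$R(\mathcal A,T)=\sum_{t=1}^T\Big(\max_{x\in D_t}\langle x,\theta_*\rangle-\langle x_t,\theta_*\rangle\Big).$$

**Definition 1 (LinBET).** An instance has *raw moment bound $b$* if all its payoff laws satisfy $\mathbb E|y|^p\le b$. It has *central moment bound $c$* if they all satisfy $\mathbb E|y-\langle x,\theta_*\rangle|^p\le c$.

The algorithm knows $T,d,\epsilon,D,S$ and the moment bound. For the raw moment problem we define
$$\omega=\sqrt{1+d/q},\qquad \Delta=b^{1/p}\omega\,(d/T)^{1/q},\qquad \ell=\log(e+DS/\Delta),$$
and, for $\delta\in(0,1]$,
$$\Psi_\delta=\min\left\{b^{1/p},\ DS,\ b^{1/p}\omega\Big(\frac{d\ell+\log(1/\delta)}{T}\Big)^{1/q}\right\}.$$
As $T\to\infty$ we have $\ell\sim(\log T)/q$. Since $1\le q^{1/q}\le e^{1/e}$, the quantity $T\Psi_1$ then has the order displayed in the abstract.

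### 2.3 Related Work

Bubeck et al. (2013) studied heavy tails for multi-armed bandits, and Medina and Yang (2016) took up the linear model. Shao et al. (2018) obtained $\widetilde O(dT^{1/p})$. Later algorithms with this worst-case order handle varying moments, one-pass updates and corruption (Huang et al., 2023; Wang et al., 2025; Tani and Futami, 2026).

Tajdini et al. (2025) pointed out that the lower bound of Shao et al. becomes $\Omega(d^{1/q}T^{1/p})$ once the moment is normalized. For a fixed decision set they proved the bounds $\Omega(d^{2/q}T^{1/p})$ and $\widetilde O(d^{1/2+1/q}T^{1/p})$.

With light tails and changing sets, the order $d\sqrt{T\log T}$ is known. Li et al. (2019) proved the lower bound by making the learner resolve the parameter at geometrically finer scales, and both of our lower bounds use that idea. Upper bounds are due to Foster et al. (2020) and Zhang (2022), and, up to iterated logarithms for oblivious sets, to Li et al. (2021). Jin (2026) studies the number of arms in the history-dependent model. These results leave the leading constant open.

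Sharp constants are known for some different problems. Examples are the simple regret of quadratic bandits (Yu et al., 2023) and the Bayes regret when $T$ is proportional to $d$ (Singhvi et al., 2026).

Our proofs borrow the following tools.

- The trade-off between exploration and estimation on a curved set appears in Rusmevichientong and Tsitsiklis (2010) and Shamir (2013).
- Choosing a design by a minimax problem is the method of Foster et al. (2021). We bound its value by refining the argument of Russo and Van Roy (2016).
- The tensor-power argument that produces $\omega$ is due to Latała and Nayar (2020).
- Soft truncation follows Catoni (2012), the quadratic update uses an inequality of Delyon (2009), and centering the arms follows Krishnamurthy et al. (2018).

## 3 Lower Bounds

Both main constructions take $\theta_*=(\phi,S/2)$ with a random $\phi\in\mathbb R^{d-1}$. The known last coordinate lets the environment add a known offset to the mean of each arm.

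For finite variances, let $\mu_t$ be the posterior mean of $\phi$ under a Gaussian prior and Gaussian noise. We offer a piece of a paraboloid, on which the arm indexed by $z\in\mathbb R^{d-1}$ has mean
$$\langle z,\phi-\mu_t\rangle-\gamma_t\|z\|^2. \tag{1}$$
The curvature $\gamma_t$ decreases geometrically from about $\sqrt T$ to about $1/\sqrt T$.

**Theorem 1 (Lower Bound for Finite Variances).** *Let $\epsilon=1$ and fix $d,c,D,S$. For all large $T$ and every algorithm $\mathcal A$, there is an instance with Gaussian noise and with raw and central moment bounds $c$ on which*
$$\mathbb E[R(\mathcal A,T)]\ge(d-1)\sqrt{cT\log T}-o(\sqrt T).$$
*The error term does not depend on $\mathcal A$.*

In (1), the cost of an arm is proportional to the amount it adds to the trace of the posterior precision. The problem thus reduces to a scalar trade-off that can be solved without losing a constant. The proof is in Appendix A.

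For general $\epsilon$ and $|u|\le1$, let $P_u$ be the law of
$$y=\begin{cases}\operatorname{sign}(u)|u|^{1-q}&\text{with probability }|u|^q,\\ 0&\text{otherwise.}\end{cases} \tag{2}$$
It has mean $u$ and $p$-th moment at most $1$. We offer a ball of arms with means $\langle z,\phi-\mu_t\rangle$ and double its radius in each stage. To generate a payoff, we perturb the mean slightly and then apply (2).

**Theorem 2 (Lower Bound of LinBET).** *Let $c_0=1/4000$. For all $T,d,\epsilon,b,D,S$ and every algorithm $\mathcal A$, some instance with raw moment bound $b$ has*
$$\mathbb E[R(\mathcal A,T)]\ge c_0T\Psi_1.$$
*For every $\delta\in(0,c_0]$, some such instance has $\Pr\big(R(\mathcal A,T)\ge c_0T\Psi_\delta\big)>\delta$.*

The perturbation keeps the Fisher information of a payoff finite. Moreover, every outcome has a log-concave likelihood, so the posterior stays strongly log-concave. This controls the $q$-th moment of the chosen mean without a union bound. The proof is in Appendix B.

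**Remark 1.** For every $\epsilon$, regret $O(T^{\frac1{1+\epsilon}})$ is impossible in this model, already when $d=2$.

## 4 Algorithms and Upper Bounds

We rescale the payoffs, $\theta_*$ and $S$ so that the moment bound equals $1$. A *design* on a compact set $X$ is a probability measure $\pi$ on $X$. Its regret at $\theta$ is
$$\operatorname{reg}_X(\pi,\theta)=\max_{x\in X}\langle x,\theta\rangle-\mathbb E_{x\sim\pi}\langle x,\theta\rangle.$$
All selections below are taken to be measurable.

Both algorithms use the soft truncation $\psi(z)=\operatorname{sign}(z)\log(1+|z|+|z|^p)$. It satisfies
$$e^{\pm\psi(z)}\le1\pm z+|z|^p, \tag{3}$$
because $(1+u+u^p)(1-u+u^p)=(1+u^p)^2-u^2\ge1$ for $u\ge0$.

### 4.1 SOBA and Regret

**Description of SOBA.** The scale-omitting bandit algorithm treats $\epsilon=1$. Let $T$ be large and put $\kappa=1/\log T$. The algorithm uses a confidence set and two forecasters.

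The confidence set only screens the arms. Let $\mathcal M\subseteq\mathbb B(S)$ be a smallest $(1/T)$-net of $\mathbb B(S)$. Put $b_0=1+D^2S^2$ and $G_t=\sum_{s<t}x_sx_s^\top$. Then $\mathcal C_t$ is the set of $\theta\in\mathbb B(S)$ such that
$$\Big|\sum_{s<t}\psi(\langle x_s,v\rangle y_s)-v^\top G_t\theta\Big|\le b_0\|v\|_{G_t}^2+\log(2T|\mathcal M|)\quad\text{for all }v\in\mathcal M. \tag{4}$$

A *forecaster of resolution $\rho$* keeps weights $w(\theta)$, initially $1$, on
$$\mathcal N_\rho=\{0\}\cup\big\{S(1-\kappa)^ju:\ 0\le j\le\lceil\log^2T\rceil,\ u\in U_\rho\big\},$$
where $U_\rho$ is a $\rho$-net of the unit sphere with $O(\rho^{1-d})$ points.

Given a positive semidefinite matrix $A$, call $\theta\in\mathcal N_\rho$ *active* if $\|\theta\|_A\le2\kappa$. The forecast for $A$ is a point $\hat\theta$ in the convex hull of the active points such that
$$\sum_{\theta\text{ active}}w(\theta)e^{-v(\theta)/3}(\theta-\hat\theta)=0,\qquad v(\theta)=(1+5\kappa)^2\|\theta-\hat\theta\|_A^2. \tag{5}$$
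It exists by Brouwer's theorem, since (5) asks for a fixed point of a continuous weighted average and $0$ is always active. An *update with $(A,g)$* multiplies each active weight by the positive number
$$\big(1+z(\theta)+z(\theta)^2/3\big)e^{-v(\theta)/3},\qquad z(\theta)=\langle\theta-\hat\theta,\ g-A\hat\theta\rangle, \tag{6}$$
and leaves the other weights unchanged.

SOBA runs a *fine* forecaster with $\rho=T^{-1/2}$ and a *coarse* one with $\rho=\kappa$. For a design $\pi$, let $\bar x_\pi$ be its mean, $C_\pi$ its covariance matrix and $\lambda_\pi$ the least eigenvalue of $C_\pi$. Let $\hat\theta_\pi$ be the current fine forecast for $C_\pi$. Let $\tilde\theta_\pi$ be the current coarse forecast for $\lambda_\pi I$.

> **Algorithm 1 (SOBA).** Set $\gamma=\frac12\sqrt{T/\log T}$ and $\Gamma=\sqrt{T/\log\log T}$. In round $t$, use the first case that applies.
>
> 1. If $\mathcal C_t$ is empty, play any arm.
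> 2. *(Probing round.)* If some $x\in D_t$ and $\theta,\theta'\in\mathcal C_t$ satisfy $\langle x,\theta-\theta'\rangle>\kappa$, play this $x$.
> 3. *(Design round.)* Let $X_t$ be the compact set of arms in $D_t$ that are optimal for some $\theta\in\mathcal C_t$. Put $m_t=\langle x,\theta\rangle$ for an arbitrary $x\in X_t$ and $\theta\in\mathcal C_t$.
>    - Choose a finitely supported law $Q_t$ over designs on $X_t$ such that, for all $\theta\in\mathbb B(S)$,
>    $$\mathbb E_{\pi\sim Q_t}\Big[\operatorname{reg}_{X_t}(\pi,\theta)-\gamma\|\theta-\hat\theta_\pi\|_{C_\pi}^2-\Gamma\lambda_\pi\|\theta-\tilde\theta_\pi\|^2\Big]\le\frac{d-1}{4\gamma}+\frac1{2\Gamma}. \tag{7}$$
>    - Draw $\pi_t\sim Q_t$, play $x_t\sim\pi_t$, and put $g_t=(x_t-\bar x_{\pi_t})(y_t-m_t)$.
>    - Update the fine forecaster with $(C_{\pi_t},g_t)$ and the coarse one with $(\lambda_{\pi_t}I,\ \lambda_{\pi_t}C_{\pi_t}^{-1}g_t)$. The last vector is $0$ if $\lambda_{\pi_t}=0$.

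**Theorem 3 (Regret Analysis for the SOBA Algorithm).** *Let $\epsilon=1$ and fix $d,c,D,S$. For all large $T$, SOBA is well defined, and on every instance with central moment bound $c$,*
$$\mathbb E[R(\mathrm{SOBA},T)]\le(d-1)\sqrt{cT\log T}+O\big(\sqrt{T\log\log T}\big).$$
*The implied constant depends only on $d,c,D,S$.*

The dimension enters twice, and both occurrences must be reduced to $d-1$. In estimation, screening makes the surviving means so close that a crude guess of $\|\theta_*\|$ suffices. The fine forecaster then pays only for a net of the sphere. In the design, the least explored direction is charged to the coarse forecaster, whose total error is $O(\log\log T)$. The proof is in Appendix C.

**Remark 2.** Theorems 1 and 3 give
$$\lim_{T\to\infty}\frac{\inf_{\mathcal A}\sup\mathbb E[R(\mathcal A,T)]}{\sqrt{cT\log T}}=d-1.$$
The supremum may range over instances with variance at most $c$, with raw second moment at most $c$, or with Gaussian noise of variance at most $c$. The limit does not depend on $D$ or $S$.

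### 4.2 MISO and Regret

**Description of MISO.** Minimax design with soft truncation treats every $\epsilon$. It keeps a finite measure $W_t$ on parameters. Each parameter bets on the sign of the prediction error, with a stake chosen so that the $q$-th powers of the errors are controlled.

Let $f_\theta(x)$ be $\langle x,\theta\rangle$ clipped to $[-1,1]$. For a prediction $\hat y$, define the stake
$$\lambda_\theta(x,\hat y)=\operatorname{sign}\big(f_\theta(x)-\hat y\big)\Big|\frac{f_\theta(x)-\hat y}{10}\Big|^{q-1}.$$
The prediction $\hat y_t(x)$ is the least $\hat y\in[-1,1]$ with
$$\int\lambda_\theta(x,\hat y)\,e^{-4|\lambda_\theta(x,\hat y)|^p}\,W_t(\mathrm d\theta)=0. \tag{8}$$
It exists because the integral is continuous in $\hat y$, nonnegative at $-1$ and nonpositive at $1$.

> **Algorithm 2 (MISO).** Set $H=d\ell+\log(1/\delta)$, $\tau=(H/T)^{1/q}$ and $h=\Delta/(\sqrt2D)$. Let $W_1$ be the uniform probability measure on $\mathbb B(S+h)$. In round $t$:
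>
> 1. Choose a design $\pi_t$ on $D_t$ such that, for all $\theta\in\mathbb B(S)$,
> $$\operatorname{reg}_{D_t}(\pi_t,\theta)\le160\,\omega\Big(2\tau+\tau^{1-q}\,\mathbb E_{x\sim\pi_t}\Big|\frac{\langle x,\theta\rangle-\hat y_t(x)}{20}\Big|^q\Big). \tag{9}$$
> 2. Play $x_t\sim\pi_t$ and observe $y_t$.
> 3. With $\lambda=\lambda_\theta(x_t,\hat y_t(x_t))$, put
> $$L_t(\theta)=\psi\big(\lambda\,(y_t-\hat y_t(x_t))\big)-4|\lambda|^p,\qquad W_{t+1}(\mathrm d\theta)=e^{L_t(\theta)}W_t(\mathrm d\theta).$$

**Theorem 4 (Regret Analysis for the MISO Algorithm).** *For all $T,d,\epsilon,b,D,S$ and $\delta\in(0,1]$, MISO is well defined. On every instance with raw moment bound $b$, with probability at least $1-\delta$,*
$$R(\mathrm{MISO},T)\le2600\,T\Psi_\delta.$$
*The same bound holds for $\mathbb E[R(\mathrm{MISO},T)]$.*

The proof is in Appendix D.

**Remark 3.** By Theorem 2, only the numerical constant can be improved, both in expectation (take $\delta=1$) and at every $\delta\le c_0$. Under a central moment bound $c$ with all means in $[-L,L]$, Theorem 4 applies with $b^{1/p}=c^{1/p}+L$. Table 1 compares the results.

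**Table 1.** Regret for large $T$, unit moment and norm bounds, and constant confidence. Constants are omitted except in the last row.

| Source | Setting | Upper bound | Lower bound |
|---|---|---|---|
| Shao et al. (2018) | changing sets | $dT^{1/p}(\log T)^{1/2+1/q}$ | $d^{1/q}T^{1/p}$ |
| Tajdini et al. (2025) | fixed set | $\widetilde O(d^{1/2+1/q}T^{1/p})$ | $d^{2/q}T^{1/p}$ |
| Theorems 2 and 4 | changing sets | $\omega\,(d\log T)^{1/q}T^{1/p}$ | the same |
| Li et al. (2019); Foster et al. (2020) | changing sets, light tails | $d\sqrt{T\log T}$ | the same |
| Theorems 1 and 3 | changing sets, finite variance | $(d-1+o(1))\sqrt{T\log T}$ | the same |

## 5 Conclusion

With history-dependent decision sets, the minimax regret of LinBET under finite variance is asymptotic to $(d-1)\sqrt{cT\log T}$. Under a raw moment bound it is within a universal constant of $T\Psi_1$ for every $\epsilon$. We have not found the leading constant for $\epsilon<1$, or for decision sets fixed in advance. It is also open whether an efficient algorithm attains the constant $d-1$.

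## Appendix A. Proof of Theorem 1 (Lower Bound for Finite Variances)

Rescale so that $c=1$. Implied constants depend only on $d,D,S$. Put $m=d-1$, $\Lambda=\log T$ and $\varsigma=1-1/\Lambda$. Define $\alpha>0$ by $(1+\alpha)^T=T/\Lambda^8$, so that $\alpha T=\Lambda-O(\log\Lambda)$. For $0\le t\le T$ set
$$\gamma_t=\frac{\sqrt T}{\Lambda^3}(1+\alpha)^{-t},\qquad \rho_t^2=\frac{m\Lambda^2\sqrt\alpha}{\gamma_t},\qquad a_t=\frac1{\Lambda\gamma_t\sqrt\alpha}.$$

**The instance.** Draw $\phi\sim N(0,\Lambda^{-2}I_m)$, set $\theta_*=(\phi,S/2)$, and use independent Gaussian noise of variance $\varsigma$. Let $\mathcal G_t$ be generated by the algorithm's random seed and the payoffs before round $t$. Put $\mu_t=\mathbb E[\phi\mid\mathcal G_t]$.

On the event $E_t=\{\|\mu_t\|\le S\}$, offer
$$D_t=\Big\{\Big(z,\ -\tfrac2S\big(\langle z,\mu_t\rangle+\gamma_t\|z\|^2\big)\Big):\ \|z\|\le\rho_t\Big\}.$$
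Otherwise offer $D_t=\{0\}$. The means are given by (1), and the chosen index $z_t$ is $\mathcal G_t$-measurable. By conjugacy, the posterior is $N(\mu_t,V_t^{-1})$ with
$$V_t=\Lambda^2I_m+\varsigma^{-1}\sum_{s<t}z_sz_s^\top,$$
and $\mu_t$ is a function of the past arms and payoffs.

Since $\gamma_t\ge\Lambda^5/\sqrt T$, both $\rho_t$ and $\gamma_t\rho_t^2$ are $O(1/\Lambda)$. Thus all arms have norm $O(1/\Lambda)$, which is at most $D$ for large $T$. If $\|\phi\|\le S/2$, then $\|\theta_*\|\le S$ and every payoff has second moment $\varsigma+O(\Lambda^{-2})\le1$. Each such $\phi$ therefore gives a valid instance.

**One round.** Let $h_t(w)=\max_{\|z\|\le\rho_t}(\langle z,w\rangle-\gamma_t\|z\|^2)$. The regret $r_t$ of round $t$ satisfies
$$\mathbb E[r_t\mid\mathcal G_t]=\mathbf 1_{E_t}\,\mathbb E[h_t(\phi-\mu_t)\mid\mathcal G_t]+\gamma_t\|z_t\|^2.$$
The function $h_t$ is convex and nonnegative, and it equals $\|w\|^2/(4\gamma_t)$ when $\|w\|\le2\gamma_t\rho_t$. Hence, for all $w$,
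$$h_t(w)\ge\frac{\|w\|^2}{4\gamma_t}\Big(1-\frac{\|w\|^2}{4\gamma_t^2\rho_t^2}\Big).$$

Condition on $\mathcal G_t$. Let $\Sigma=(V_t+a_tI_m)^{-1}\preceq V_t^{-1}$ and $w\sim N(0,\Sigma)$. Then $\phi-\mu_t$ is distributed as $w$ plus an independent centered Gaussian. Also
$$\mathbb E\|w\|^4\le3(\operatorname{tr}\Sigma)^2\le3(m/a_t)\operatorname{tr}\Sigma.$$
Write $v_t=\operatorname{tr}V_t$. Jensen's inequality and $\operatorname{tr}\Sigma\ge m^2/\operatorname{tr}\Sigma^{-1}$ give
$$\mathbb E[h_t(\phi-\mu_t)\mid\mathcal G_t]\ge\mathbb E h_t(w)\ge\frac{\operatorname{tr}\Sigma}{4\gamma_t}\Big(1-\frac3{4\Lambda}\Big)\ge\frac{\varsigma m^2}{4\gamma_t(v_t+ma_t)}.$$

**Summation.** We have $\|z_t\|^2=\varsigma(v_{t+1}-v_t)$ and $\gamma_{t-1}-\gamma_t=\alpha\gamma_t$. Summation by parts yields
$$\sum_{t=1}^T\gamma_t\|z_t\|^2\ge\varsigma\Big(\alpha\sum_{t=1}^T\gamma_tv_t-\gamma_0v_1\Big),\qquad\gamma_0v_1=\frac{m\sqrt T}{\Lambda}.$$
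By the inequality of arithmetic and geometric means,
$$\frac{m^2}{4\gamma_t(v_t+ma_t)}+\alpha\gamma_tv_t\ge m\sqrt\alpha-\alpha\gamma_tma_t=\varsigma m\sqrt\alpha.$$
Finally, $\Pr(E_t^c)\le\mathbb E\|\phi\|^2/S^2=O(\Lambda^{-2})$. Combining these bounds,
$$\mathbb E[R(\mathcal A,T)]\ge\big(1-O(1/\Lambda)\big)mT\sqrt\alpha-\frac{m\sqrt T}{\Lambda}=m\sqrt{T\Lambda}-o(\sqrt T).$$

**Removing the prior.** We always have $R(\mathcal A,T)\le2DT\|\theta_*\|$, and $\Pr(\|\phi\|>S/2)\le2me^{-S^2\Lambda^2/(8m)}$. By Cauchy–Schwarz, this event contributes $o(1)$ to the expectation. So some fixed $\phi$ with $\|\phi\|\le S/2$ satisfies the claim. ∎

## Appendix B. Proof of Theorem 2 (Lower Bound of LinBET)

Rescale so that $b=1$. We need two facts about moments.

**Lemma 1** (Brascamp and Lieb, 1976, Theorem 5.1). *Let $\phi$ have a density proportional to $e^{-\|\phi\|^2/(2s^2)}F(\phi)$, where $F$ is log-concave. Then for every vector $v$ and every $q\ge1$,*
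$$\mathbb E|\langle v,\phi-\mathbb E\phi\rangle|^q\le s^q\|v\|^q\,\mathbb E|N(0,1)|^q.$$

**Lemma 2.** *If $u$ is uniform on the unit sphere or the unit ball of $\mathbb R^d$, then $\|\langle x,u\rangle\|_{L^q}\le\sqrt2\|x\|/\omega$ for every $x$.*

*Proof.* It suffices to treat the sphere. With $k=\lceil q/2\rceil$,
$$\mathbb E u_1^{2k}=\prod_{i=0}^{k-1}\frac{2i+1}{d+2i}\le\Big(\frac{q+1}{d+q}\Big)^k\le\Big(\frac2{\omega^2}\Big)^k.$$
Now use $q\le 2k$ and rotation invariance. ∎

### B.1 Expected Regret

**Parameters.** Put $m=d-1$ and $\bar q=\min\{m,q\}$, and set
$$a=\frac{\Psi_1}{24},\quad r=\frac a{\sqrt m},\quad K=1+\Big\lfloor\log_2\frac{DS}{\Psi_1}\Big\rfloor,\quad n=\Big\lceil\frac TK\Big\rceil,\quad s_k=\frac{2^{-k}S}{2\sqrt m}.$$
We have $K\ge\ell/2$. This is clear for $\ell\le2$. For $\ell>2$, the bound $\Psi_1\le\Delta\sqrt\ell$ gives $2^K\ge(e^\ell-e)/\sqrt\ell\ge2^{\ell/2}$.

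Next, $\omega^2\le3m/\bar q$, so $3r\sqrt{\bar q}\le\Psi_1/(4\omega)$. Also $(\Psi_1/\omega)^q\le\min\{1,d\ell/T\}$ and $n\le1+2T/\ell$. Therefore
$$n\,(3r\sqrt{\bar q})^q\le\frac{1+2d}{16}\le m. \tag{10}$$

**The instance.** Let $g(u)=\cos^2(\pi u/2)\mathbf 1_{\{|u|\le1\}}$. This is an even $C^1$ density with $-(\log g)''\ge1$ on $(-1,1)$. Its score $\chi=g'/g$ has mean $0$ and second moment $\pi^2$.

Let $\xi^{(0)},\dots,\xi^{(K-1)}\in\mathbb R^m$ have independent coordinates with density $g$. Set $\phi=s_0\xi^{(0)}$ and $\theta_*=(\phi,S/2)$. Then $\|\phi\|\le S/2$ and $\|\theta_*\|\le S$.

Divide the rounds into stages $k=0,\dots,K-1$ of at most $n$ rounds each. At the start of stage $k\ge1$, the environment forms the *hint* $\phi+s_k\xi^{(k)}$. Let $\mathcal G_t$ be generated by the algorithm's seed, the hints so far and the payoffs before round $t$. Put $\mu_t=\mathbb E[\phi\mid\mathcal G_t]$ and $w_t=\phi-\mu_t$. The vector $\mu_t$ is a function of the hints and the past arms and payoffs. In stage $k$, offer
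$$D_t=\big\{(z,\ -2\langle z,\mu_t\rangle/S):\ \|z\|\le r/s_k\big\}.$$
These arms have norm at most $\sqrt2r/s_{K-1}\le D$.

The arm indexed by $z$ has mean $Z=\langle z,w_t\rangle$. Both $\phi$ and $\mu_t$ lie in one cube of side $2s_k$, so
$$\|w_t\|\le2\sqrt m\,s_k,\qquad|Z|\le2r\sqrt m=2a. \tag{11}$$
To generate the payoff, draw a fresh $\xi\sim g$, put $U=Z+r\xi$, and draw $y\sim P_U$. Here $|U|\le|Z|+r\le3a\le1/8$. The payoff has mean $Z$ and $p$-th moment at most $1$, so the instance is valid.

**The posterior.** Given the past, $Z$ is affine in $\phi$. A nonzero payoff determines $U$ and has likelihood proportional to $g((U-Z)/r)$. A zero payoff has likelihood $1-P(Z)$, where $P(Z)=\mathbb E_\xi|Z+r\xi|^q$. This likelihood is concave, and it is positive on the support of the previous posterior.

In stage $k$, the posterior density $f_t$ is therefore $C^1$ and compactly supported. Because of the latest hint (or the prior, if $k=0$), it equals $e^{-\|\phi\|^2/(2s_k^2)}$ times a log-concave function.

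The chosen index $z_t$ is $\mathcal G_t$-measurable. By Lemma 1, the mean $Z_t$ of the chosen arm satisfies $\|Z_t\|_{L^q}\le r\sqrt q$. Together with (11), this gives
$$\mathbb E(|Z_t|+r)^q\le(3r\sqrt{\bar q})^q. \tag{12}$$

**Fisher information.** Fix $Z$ and consider the score of a payoff with respect to $Z$. It equals $-\chi(\xi)/r$ for a nonzero payoff and $-P'(Z)/(1-P(Z))$ for a zero payoff. Since $P'(Z)=-\mathbb E[|U|^q\chi(\xi)]/r$, the score has mean zero. Its second moment is
$$\frac{\mathbb E[|U|^q\chi(\xi)^2]}{r^2}+\frac{P'(Z)^2}{1-P(Z)}\le\frac{\pi^2}{r^2}\Big(B+\frac{B^2}{1-B}\Big)\le\frac{2\pi^2B}{r^2},$$
where $B=(|Z|+r)^q\le1/2$.

The score with respect to $\phi$ is this scalar times $z_t$. By (10) and (12), the payoff scores of stage $j$ have total expected squared norm at most $2\pi^2m/s_j^2$. The hint of stage $j$, or the prior if $j=0$, contributes $\pi^2m/s_j^2$.

The vector $\nabla\log f_t(\phi)$ is the sum of the scores so far. They are orthogonal, because the score of each observation has mean zero given $\phi$ and the earlier observations. In stage $k$ we obtain
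$$\mathbb E\|\nabla\log f_t(\phi)\|^2\le\sum_{j\le k}\frac{3\pi^2m}{s_j^2}\le\frac{4\pi^2m}{s_k^2}.$$

**Regret.** We apply the van Trees argument (see Gill and Levit, 1995). Integration by parts gives $\mathbb E\langle w_t,\nabla\log f_t(\phi)\rangle=-m$. By Cauchy–Schwarz, $\mathbb E\|w_t\|^2\ge ms_k^2/(4\pi^2)$. Then (11) gives $\mathbb E\|w_t\|\ge\sqrt m\,s_k/80$.

The regret of round $t$ is $(r/s_k)\|w_t\|-Z_t$, and $\mathbb EZ_t=0$. Hence
$$\mathbb E[R(\mathcal A,T)]\ge\frac{aT}{80}=\frac{T\Psi_1}{1920}.$$
Since $R(\mathcal A,T)\le4aT$, we also have
$$\Pr\Big(R(\mathcal A,T)\ge\frac{T\Psi_1}{3840}\Big)\ge\frac1{640}. \tag{13}$$
Each of these two bounds is an average over $\phi$, so each holds for some fixed $\phi$.

### B.2 Dependence on the Confidence Level

Let $\delta\le c_0$ and $a'=\frac14\min\{1,\,DS,\,\omega(\log(1/\delta)/T)^{1/q}\}$. Offer $D_t=\mathbb B(D)$ in every round. Draw $\theta_*$ uniformly from the sphere of radius $a'/D$, and give the arm $x$ the law $P_{\langle x,\theta_*\rangle}$.

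Let $x_t^0$ be the arms played when all payoffs are zero. They depend only on the algorithm's seed. Put $Z_t=\langle x_t^0,\theta_*\rangle$. By Lemma 2,
$$\mathbb E\sum_t|Z_t|^q\le T(\sqrt2a'/\omega)^q\le\tfrac18\log(1/\delta).$$
By Markov's inequality and the symmetry $\theta_*\mapsto-\theta_*$, with probability at least $1/4$ we have both $\sum_t|Z_t|^q\le\frac14\log(1/\delta)$ and $\sum_tZ_t\le0$.

For such a seed and parameter, all payoffs vanish with probability
$$\prod_t(1-|Z_t|^q)\ge e^{-2\sum_t|Z_t|^q}\ge\sqrt\delta,$$
and the regret is then at least $a'T$. So some fixed $\theta_*$ has
$$\Pr\big(R(\mathcal A,T)\ge a'T\big)\ge\sqrt\delta/4>\delta. \tag{14}$$
Finally, $\Psi_\delta\le\Psi_1+4a'$, so $\max\{\Psi_1/3840,\,a'\}\ge c_0\Psi_\delta$. One of (13) and (14) proves the claim. ∎

## Appendix C. Proof of Theorem 3 (Regret Analysis for the SOBA Algorithm)

Here $c=1$, and implied constants depend only on $d,D,S$. We start with a standard form of the minimax theorem.

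**Lemma 3.** *Let $\{F_\pi\}$ be a family of continuous functions on $\mathbb B(S)$. Suppose that for every probability measure $P$ on $\mathbb B(S)$, some $F_\pi$ has $\int F_\pi\,\mathrm dP\le a$. Then for every $a'>a$, some finite convex combination of the $F_\pi$ is less than $a'$ everywhere.*

*Proof.* Otherwise the convex hull of the family is disjoint from the open convex set $\{f:\max f<a'\}$ in $C(\mathbb B(S))$. The Hahn–Banach and Riesz theorems give a nonzero separating measure. It is nonnegative because that set is closed under decreasing $f$. After normalization it is a probability measure $P$ with $\int F_\pi\,\mathrm dP\ge a'$ for all $\pi$, a contradiction. ∎

**Lemma 4 (Design).** *A law $Q_t$ satisfying (7) exists.*

*Proof.* Let $\theta\sim P$. Let $x(\theta)$ be a measurably chosen optimal arm in $X_t$, and let $\pi$ be its law. Use an orthonormal eigenbasis of $C_\pi$, with eigenvalues $\lambda_1\ge\dots\ge\lambda_d=\lambda_\pi$. Then
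$$\mathbb E\operatorname{reg}_{X_t}(\pi,\theta)=\sum_{j=1}^d\operatorname{Cov}\big(x_j(\theta),\theta_j\big)\le\sum_{j=1}^d\sqrt{\lambda_j\operatorname{Var}\theta_j}.$$
Apply $\sqrt u\le1/(4\gamma)+\gamma u$ to the first $d-1$ terms, and the same inequality with $\Gamma$ to the last term. A variance is at most the mean squared distance to any fixed point, so
$$\mathbb E\operatorname{reg}_{X_t}(\pi,\theta)\le\frac{d-1}{4\gamma}+\frac1{4\Gamma}+\gamma\,\mathbb E\|\theta-\hat\theta_\pi\|_{C_\pi}^2+\Gamma\lambda_\pi\mathbb E\|\theta-\tilde\theta_\pi\|^2.$$
Lemma 3 completes the proof. ∎

Call a design round $t$ *good* if $\theta_*\in\mathcal C_s$ for all $s\le t$. This is determined before $\pi_t$ is drawn. The good rounds form an initial segment of the design rounds. Write $\sum'$ for a sum over good rounds, and abbreviate $C_t=C_{\pi_t}$ and $\lambda_t=\lambda_{\pi_t}$.

**Lemma 5 (Screening).**

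1. *With probability at least $1-1/T$, we have $\theta_*\in\mathcal C_t$ for all $t$.*
2. *There are $O(\log^4T)$ probing rounds.*
3. *In a good round, $\|\theta_*\|_{C_t}\le\kappa$, and $|\langle x,\theta_*\rangle-m_t|\le3\kappa$ for all $x\in X_t$.*
4. *We have $\mathbb E\sum'\|\theta_*\|_{C_t}^2=O(\log^2T)$.*

*Proof.* The conditional second moment of $y_s$ is at most $b_0$. By (3), for each $v\in\mathcal M$ and each sign, the process
$$\exp\Big(\pm\Big[\sum_{s<t}\psi(\langle x_s,v\rangle y_s)-v^\top G_t\theta_*\Big]-b_0\|v\|_{G_t}^2\Big)$$
is a nonnegative supermartingale starting at $1$. Ville's inequality and a union bound prove part 1.

Let $\theta,\theta'\in\mathcal C_t$ and $u=\theta-\theta'$. By (4),
$$v^\top G_tu\le2b_0\|v\|_{G_t}^2+O(\log T)\quad\text{for all }v\in\mathcal M.$$
Take $v$ within $1/T$ of $u/(4b_0)\in\mathbb B(S)$. Since $G_t\preceq TD^2I$, replacing $v$ by $u/(4b_0)$ changes each side by $O(1)$. Hence $\|u\|_{G_t}^2/(8b_0)=O(\log T)$. With $V_t=I+G_t$, there is thus a deterministic $\beta$ such that
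$$\|\theta-\theta'\|_{V_t}\le\beta\quad\text{for all }\theta,\theta'\in\mathcal C_t,\qquad\beta^2=O(\log T).$$

The elliptical potential lemma (Abbasi-Yadkori et al., 2011, Lemma 11) states that $\sum_t\min\{1,\|x_t\|_{V_t^{-1}}^2\}\le2d\log(1+TD^2/d)$. As $\|x_t\|_{V_t^{-1}}\le D$, it follows that
$$\sum_t\|x_t\|_{V_t^{-1}}^2=O(\log T). \tag{15}$$
A probing round has $\|x_t\|_{V_t^{-1}}>\kappa/\beta$, which proves part 2.

In a good round, let $x,x'\in X_t$, where $x$ is optimal for $\theta\in\mathcal C_t$. Then
$$\langle x'-x,\theta_*\rangle\le\langle x'-x,\theta_*-\theta\rangle\le\min\big\{2\kappa,\ \beta\|x-x'\|_{V_t^{-1}}\big\}.$$
By symmetry the same bound holds in absolute value. The means on $X_t$ therefore lie in an interval of length $2\kappa$, and $m_t$ is within $\kappa$ of one of them. Since $\|\theta_*\|_{C_t}^2$ is the variance of the mean under $\pi_t$, part 3 follows.

For independent $x,x'\sim\pi_t$ we also get
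$$\|\theta_*\|_{C_t}^2=\tfrac12\mathbb E\langle x-x',\theta_*\rangle^2\le\beta^2\,\mathbb E_{x\sim\pi_t}\|x\|_{V_t^{-1}}^2.$$
Taking expectations and using (15) proves part 4. ∎

**Lemma 6 (Forecasting).** *We have*
$$\mathbb E{\sum}'\|\theta_*-\hat\theta_{\pi_t}\|_{C_t}^2\le(d-1)\log T+O(\log\log T),\qquad\mathbb E{\sum}'\lambda_t\|\theta_*-\tilde\theta_{\pi_t}\|^2=O(\log\log T).$$

*Proof.* Consider either forecaster. In a good round $t$, let $(A_t,g)$ be its input and $\hat\theta_t$ its forecast. Let $\mathbb E_t$ denote expectation given everything up to and including the draw of $\pi_t$.

*Step 1: the input.* By Lemma 5, the second moment of $y_t-m_t$ given the arm is at most $1+9\kappa^2$. Hence
$$\mathbb E_tg=A_t\theta_*,\qquad\mathbb E_t\,gg^\top\preceq(1+9\kappa^2)A_t.$$
For the coarse forecaster this uses $\lambda_t^2C_t^{-1}\preceq\lambda_tI$.

The forecast is a convex combination of active points, so $\|\hat\theta_t\|_{A_t}\le2\kappa$. For every active $\theta$, the triangle inequality in $L^2$ gives
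$$\mathbb E_tz(\theta)^2\le\big(\sqrt{1+9\kappa^2}+2\kappa\big)^2\|\theta-\hat\theta_t\|_{A_t}^2\le v(\theta). \tag{16}$$

*Step 2: the total weight.* By (5), the terms linear in $z(\theta)$ cancel when the updated weights are summed. Also $(1+v/3)e^{-v/3}\le1$. By (16), the total weight does not increase in conditional expectation. Its expectation after the last good round is thus at most $|\mathcal N_\rho|$.

*Step 3: a comparator.* If $\|\theta_*\|<S/T$, let $\theta^\circ=0$. This point is always active, and $\sum'\|\theta^\circ-\theta_*\|_{A_t}^2\le D^2S^2/T$.

Otherwise $\mathcal N_\rho$ contains a point $\theta^\circ=a\theta_*+\zeta$ with $1-\kappa\le a\le1$ and $\|\zeta\|\le\rho\|\theta_*\|$. For the fine forecaster, $\|\zeta\|_{A_t}\le DS/\sqrt T$. For the coarse forecaster,
$$\|\zeta\|_{A_t}\le\kappa\sqrt{\lambda_t}\,\|\theta_*\|\le\kappa\|\theta_*\|_{C_t}.$$
Since $A_t\preceq C_t$, in both cases
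$$\|\theta^\circ-\theta_*\|_{A_t}\le2\kappa\|\theta_*\|_{C_t}+DS/\sqrt T.$$
By Lemma 5, for large $T$ the point $\theta^\circ$ is active in every good round, and
$$\mathbb E{\sum}'\|\theta^\circ-\theta_*\|_{A_t}^2=O(\kappa^2\log^2T+1)=O(1). \tag{17}$$

*Step 4: growth of the comparator's weight.* For all real $z$ we have $\log(1+z+z^2/3)\ge z-z^2/6$. Indeed, the difference vanishes at $0$ and has derivative $z^3/(9+9z+3z^2)$.

Put $u=\theta^\circ-\hat\theta_t$, $u_*=\theta_*-\hat\theta_t$ and $s=(1+5\kappa)^2$. By (6) and (16), the conditional expected increase of $\log w(\theta^\circ)$ is at least
$$u^\top A_tu_*-\frac s2\|u\|_{A_t}^2=\frac12\|u_*\|_{A_t}^2-\frac12\|u-u_*\|_{A_t}^2-\frac{s-1}2\|u\|_{A_t}^2.$$
For $\kappa\le1/25$ we have $s-1\le11\kappa<1/2$. Using $\|u\|_{A_t}^2\le2\|u_*\|_{A_t}^2+2\|u-u_*\|_{A_t}^2$, the increase is at least
$$\big(\tfrac12-11\kappa\big)\|\theta_*-\hat\theta_t\|_{A_t}^2-\|\theta^\circ-\theta_*\|_{A_t}^2.$$

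By Step 2 and Jensen's inequality, the expectation of $\log w(\theta^\circ)$ after the last good round is at most $\log|\mathcal N_\rho|$. Together with (17), this gives
$$(1-22\kappa)\,\mathbb E{\sum}'\|\theta_*-\hat\theta_t\|_{A_t}^2\le2\log|\mathcal N_\rho|+O(1)\le2(d-1)\log(1/\rho)+O(\log\log T).$$
Substitute $\rho=T^{-1/2}$ and $\rho=\kappa$, and recall that $\kappa\log T=1$. ∎

We now prove the theorem. By parts 1 and 2 of Lemma 5, the rounds that are not good contribute $O(\log^4T)$ to the expected regret. In a good round, $X_t$ contains an optimal arm for $\theta_*$. Apply (7) at $\theta=\theta_*$, sum over the good rounds, and use Lemma 6:
$$\mathbb E[R(\mathrm{SOBA},T)]\le\frac{(d-1)T}{4\gamma}+\gamma(d-1)\log T+\frac T{2\Gamma}+O\big((\gamma+\Gamma)\log\log T+\log^4T\big).$$
The first two terms each equal $\frac{d-1}2\sqrt{T\log T}$. The rest is $O(\sqrt{T\log\log T})$. ∎

## Appendix D. Proof of Theorem 4 (Regret Analysis for the MISO Algorithm)

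Here $b=1$, so every offered arm has mean in $[-1,1]$.

**Lemma 7 (Design).** *A design satisfying (9) exists.*

*Proof.* Let $\theta\sim P$ and $\vartheta=\theta-\mathbb E\theta$. Let $x$ be an optimal arm for $\theta$, let $\pi$ be its law, and let $x'\sim\pi$ be independent of $\theta$. Then $\mathbb E\operatorname{reg}_{D_t}(\pi,\theta)=\mathbb E\langle x,\vartheta\rangle$.

Put $k=\lfloor q/2\rfloor\ge q/4$. The tensors
$$\mathbf a=\operatorname{sign}(\langle x,\vartheta\rangle)^k\,x^{\otimes k},\qquad \mathbf b=\vartheta^{\otimes k},$$
where we take $\operatorname{sign}(0)=1$, lie in the space of symmetric tensors. That space has dimension
$$N=\binom{d+k-1}k\le\big(e(1+d/k)\big)^k\le(4\omega)^{2k}.$$
In an orthonormal eigenbasis of $\mathbb E\,\mathbf a\mathbf a^\top$, two applications of Cauchy–Schwarz give
$$\mathbb E|\langle x,\vartheta\rangle|^k=\sum_j\mathbb E\,\mathbf a_j\mathbf b_j\le\Big(N\sum_j\mathbb E\mathbf a_j^2\,\mathbb E\mathbf b_j^2\Big)^{1/2}=\big(N\,\mathbb E\langle x',\vartheta\rangle^{2k}\big)^{1/2}.$$
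Now use $2k\le q$, and the fact that centering conditionally on $x'$ at most doubles an $L^q$ norm:
$$\mathbb E\operatorname{reg}_{D_t}(\pi,\theta)\le4\omega\|\langle x',\vartheta\rangle\|_{L^q}\le160\,\omega\Big\|\frac{\langle x',\theta\rangle-\hat y_t(x')}{20}\Big\|_{L^q}.$$
Since $v\le\tau+\tau^{1-q}v^q$ for $v\ge0$, inequality (9) holds on average over $P$ with $\tau$ in place of $2\tau$. Apply Lemma 3. Both sides of (9) are affine in the design, so the resulting convex combination is a single design. ∎

Put $u_t=\langle x_t,\theta_*\rangle-\hat y_t(x_t)$ and $Y_t=|u_t/20|^q\in[0,1]$.

**Lemma 8 (Prediction).** *There are positive random variables $W$ and $M$ with $\mathbb EW\le1$ and $\mathbb EM\le1$ such that*
$$\sum_tY_t\le4d\ell+\log W+\log M.$$

*Proof.* Condition on the past and on $x_t$, and write $\lambda=\lambda_\theta(x_t,\hat y_t(x_t))$. We have $\mathbb E|y_t-\hat y_t(x_t)|^p\le2^p\le4$. By (3),
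$$\mathbb Ee^{L_t(\theta)}\le1+u_t\lambda e^{-4|\lambda|^p},\qquad\mathbb Ee^{-L_t(\theta)}\le e^{-\lambda u_t+8|\lambda|^p}. \tag{18}$$
By the first bound and (8), the total mass of $W_t$ is a supermartingale. Let $W$ be the total mass of $W_{T+1}$, so that $\mathbb EW\le1$.

Put $u=f_\theta(x_t)-\hat y_t(x_t)$ and $\zeta=u-u_t$. Clipping gives $|\zeta|\le|\langle x_t,\theta-\theta_*\rangle|$. We have $|\lambda|^p=|u/10|^q$ and $\lambda u=10|u/10|^q$. Young's inequality gives $|\lambda\zeta|\le|\lambda|^p+|\zeta|^q$. Hence
$$\lambda u_t-8|\lambda|^p\ge|u/10|^q-|\zeta|^q\ge Y_t-2|\zeta|^q,$$
where the last step uses $|u_t|\le2\max\{|u|,|\zeta|\}$. By the second bound in (18), for each fixed $\theta$ the variable
$$M(\theta)=\exp\sum_t\big(Y_t-L_t(\theta)-2|\langle x_t,\theta-\theta_*\rangle|^q\big)$$
has expectation at most $1$.

Let $Q$ be uniform on $\theta_*+\mathbb B(h)$ and put $M=\int M(\theta)\,Q(\mathrm d\theta)$. Then $\mathbb EM\le1$. Note that $W_1\ge(1+S/h)^{-d}Q$. Jensen's inequality and Lemma 2 give
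$$\log W\ge\int\sum_tL_t\,\mathrm dQ-d\log(1+S/h),$$
$$\log M\ge\sum_tY_t-\int\sum_tL_t\,\mathrm dQ-2T\Big(\frac{\sqrt2Dh}\omega\Big)^q.$$
By the choice of $h$, we have $2T(\sqrt2Dh/\omega)^q=2d\le2d\ell$ and $\log(1+S/h)\le2\ell$. Adding the two inequalities proves the lemma. ∎

We now prove the theorem. The regret is always at most $2T\min\{1,DS\}$. It therefore suffices to prove the bound $2600\,\omega\tau T$, and we may assume $H\le T$.

Lemma 8 and Jensen's inequality give $\mathbb E\sum_tY_t\le4H$. Since $\tau^{1-q}H=\tau T$, summing (9) at $\theta=\theta_*$ yields $\mathbb E[R(\mathrm{MISO},T)]\le960\,\omega\tau T$.

For the high-probability bound, let $\bar Y_t$ be the conditional mean of $Y_t$ just before $x_t$ is drawn. Put $J=\log(4/\delta)$. Then $J\le H$, because $d\ell\ge2$. Each of the following events has probability at least $1-\delta/4$:

- $\log W\le J$, by Markov's inequality.
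- $\log M\le J$, by Markov's inequality.
- $\sum_t\bar Y_t\le2\sum_tY_t+2J$, because $e^{-y}\le1-y/2$ on $[0,1]$ makes $\exp\sum_t(\bar Y_t/2-Y_t)$ a supermartingale.
- $R(\mathrm{MISO},T)\le\sum_t\operatorname{reg}_{D_t}(\pi_t,\theta_*)+\sqrt{2TJ}$, by the Azuma–Hoeffding inequality, since the regret of each round lies in $[0,2]$.

On their intersection, $\sum_t\bar Y_t\le8d\ell+6J\le14H$. Moreover $\sqrt{2TJ}\le\sqrt2\,\tau T$, because $H\le T$ and $q\ge2$. By (9),
$$R(\mathrm{MISO},T)\le160\,\omega(2+14)\,\tau T+\sqrt2\,\tau T\le2600\,\omega\tau T.$$
This completes the proof. ∎
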